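# Weighted approximate Bayesian computation at quasi-polynomial cost via strongly convex rate functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sample degeneracy in Approximate Bayesian Computation when whole datasets of $n$ possibly dependent coordinates are compared through a Gaussian kernel. Kernel averaging then needs exponentially many simulations, even for fair coins. We show that quasi-polynomially many suffice if the simulator has a strongly convex large deviation rate function, in the sense that its exponential and Gaussian tilts all have covariance at most $\kappa I$. Pseudo-datasets have norm at most $\sqrt n$, and both $\kappa$ and the tolerance are fixed. The error is averaged over data drawn from the model with Gaussian noise at that tolerance. In this setting, $\exp(O(\log^2 n))$ simulations per proposal give strictly positive weights that can replace the exact likelihood, up to any fixed total variation error. No method achieves this with $\exp(o(\log^2 n))$ simulations. These optimal weights are not computed efficiently, but a second, explicit algorithm runs in time $\exp(O(\log^4 n))$ per proposal. The main tool is a dimension-free inequality showing that two such simulators which agree closely at a very large tolerance must also agree at a small one.

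**Keywords** ABC · Large deviation theory · Sample degeneracy · Dependent data · Stochastic localization · Simulation complexity

## 1 Introduction

Approximate Bayesian Computation (ABC) weights a parameter proposal by how often its simulations resemble the observed data. When whole datasets are compared, resemblance is exponentially rare and almost all weights are negligible. The usual remedy is to compare a few summary statistics, at an unknown loss of information.

Viscardi et al. (2021) proposed a different remedy. They use the theory of large deviations to extract a positive weight from simulations that miss the data. Their construction rests on the method of types, so it requires i.i.d. observations on a finite alphabet. They leave dependent and continuous data open.

For such data it is not clear that any remedy exists. A pseudo-dataset is now a single draw from an unknown law on $\mathbb R^n$. There is no small sufficient statistic, and a subexponential number of draws will typically all lie far from the data.

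We prove that one large deviation property, strong convexity of the rate function, is enough. No parametric form, dependence graph or summary statistic is needed. The property holds for strongly log-concave laws, uniformly mixing hidden Markov chains, high-temperature Ising models and random bases of matroids. For a fixed Gaussian tolerance, and in the average-case setting of Sect. 2, we show the following.

- The worst-case number of simulations needed per proposal is $\exp(\Theta(\log^2 n))$ (Theorems 3 and 4).
- An explicit weight, the exponential of a large deviation action, can be computed in time $\exp(O(\log^4 n))$ (Theorem 5).
- The likelihood exponent of a *poor* proposal, the analogue of the quantity estimated by Viscardi et al., can still require exponentially many simulations (Proposition 1). The posterior is recovered without it.

**Related work** Prangle et al. (2018) treat high-dimensional ABC by rare-event sampling. Their method needs access to the simulator's random inputs, and its cost depends on the mixing of a Markov chain. For unrestricted laws, bounds on estimating a Gaussian-smoothed distribution are exponential in the dimension (Goldfeld et al. 2020). Estimating an unsmoothed Lipschitz score also suffers from the curse of dimensionality (Wibisono et al. 2024). We know of no earlier subexponential bound for the class studied here.

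The closest algorithmic work is that of Gatmiry et al. (2024) and Chen et al. (2024), who learn Gaussian mixtures by piecewise polynomial score regression. The former obtain quasi-polynomial bounds when the mixing law is supported on a few balls of small radius. Here its support may have radius $\sqrt n$. Our second algorithm follows the same template, which comes from diffusion models (Sohl-Dickstein et al. 2015; Chen et al. 2023; Chewi et al. 2025). Its new ingredient is the approximation result of Theorem 2.

Other extrapolation methods assume a zero-free partition function (Barvinok 2016, 2025) or bounds on all derivatives of a log-density (Daskalakis et al. 2021). We assume only a real, second-order condition. It is a form of the semi-log-concavity of Eldan and Shamir (2022), widely used in stochastic localization (Eldan 2013; Chen and Eldan 2022). Our main proof adapts the frequency method for backward uniqueness (Agmon and Nirenberg 1967; Poon 1996; Colding and Minicozzi 2022) to the difference of two posterior means.

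**Structure of the paper** Section 2 fixes the setting. Section 3 introduces the condition and its two structural consequences. Section 4 gives the algorithms and the lower bounds. Section 5 contains examples, and Sect. 6 concludes. The proofs are in the Appendices.

## 2 Background on ABC

One *simulation* at $\theta$ returns a whole pseudo-dataset $Y\sim P_\theta$ in $\mathbb R^n$, where $n\ge2$. We assume $|Y|\le\sqrt n$ in the Euclidean norm. Categorical observations are encoded by indicator vectors. Logarithms are natural, $D$ is the Kullback–Leibler divergence and TV is the total variation distance.

Fix a tolerance $\epsilon\in(0,1]$, and let $\varphi_\epsilon$ be the $N(0,\epsilon^2I)$ density. Given a prior $\pi$, the ABC likelihood and posterior are

$$\mathcal L_\epsilon(\theta;x)=E_\theta\,\varphi_\epsilon(x-Y)=(P_\theta*\varphi_\epsilon)(x),\qquad \pi_\epsilon(d\theta\mid x)\propto \mathcal L_\epsilon(\theta;x)\,\pi(d\theta).$$

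We assume that $x=Y+\epsilon G$, with $\theta\sim\pi$, $Y\sim P_\theta$ and $G$ an independent standard Gaussian vector. The noise may be measurement error (Wilkinson 2013), or it may be added by the analyst, as in noisy ABC (Fearnhead and Prangle 2012). In both cases $\pi_\epsilon$ is the exact posterior given $x$. The error of a sampler with output $\theta^*$ is

$$\operatorname{err}=E_x\,\mathrm{TV}\big(\operatorname{Law}(\theta^*\mid x),\ \pi_\epsilon(\cdot\mid x)\big).$$

### 2.1 Importance sampling ABC and sample degeneracy

All our samplers have the following form.

> **Algorithm 1** Weighted ABC
>
> 1. For $s=1,\dots,S$, draw $\theta^{(s)}\sim\pi$, run $N$ simulations at $\theta^{(s)}$, and compute a weight $\omega_s>0$.
> 2. Return $\theta^*=\theta^{(s)}$ with probability proportional to $\omega_s$.

Degeneracy has two sources. The first is the mismatch between prior and posterior, which is present even when the likelihood is known. We measure it by

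$$e_S=E\,\mathrm{TV}\Big(\frac1S\sum_{s}P_{\theta^{(s)}}*\varphi_\epsilon,\ \int P_\theta*\varphi_\epsilon\,\pi(d\theta)\Big).$$

This is half the mean relative error of the evidence estimate based on exact likelihoods. Suppose the parameter space splits into $M$ cells, within each of which the laws $P_\theta*\varphi_\epsilon$ differ by at most $\eta$ in TV. Replacing each law by a representative of its cell gives $e_S\le2\eta+\frac12\sqrt{M/S}$. Thus polynomially many proposals suffice for a bounded parameter of fixed dimension, if the Lipschitz constant in TV is polynomial in $n$.

The second source, which is our subject, is the estimation of the likelihood. For the uniform law on $\{\pm1\}^n$, the kernel weight $\omega=\varphi_\epsilon(x-Y)$ satisfies

$$E\omega^2/(E\omega)^2=\prod_i\big(1+\tanh^2(x_i/\epsilon^2)\big),$$

which is exponentially large for typical $x$.

The next lemma separates the two sources. Let $w$ consist of $x$, possibly together with auxiliary variables whose law given $x$ does not depend on $\theta$. Let $p_\theta$ be the density of $w$.

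**Lemma 1** *Suppose $\omega_s=\hat p_s(w)$, where $\hat p_s$ is a positive probability density fitted without using $w$. If $E[D(p_{\theta^{(s)}}\|\hat p_s)]\le2\delta^2$ for all $s$, then $\operatorname{err}\le e_S+\delta$.*

## 3 ABC and the theory of large deviations

### 3.1 Convexity of the rate function

For a law $P$, a number $t\ge0$ and a vector $z\in\mathbb R^n$, define

$$\Lambda_t(z)=\log E_P\,e^{z\cdot Y-t|Y|^2/2},\qquad P_{t,z}(dy)=e^{z\cdot y-t|y|^2/2-\Lambda_t(z)}P(dy).$$

The tilt $P_{t,z}$ has mean $m_t(z)=\nabla\Lambda_t(z)$ and covariance $C_t(z)=\nabla^2\Lambda_t(z)$.

**Definition 1** For $\kappa>0$, the class $\mathcal S_n(\kappa)$ consists of the laws on $\{|y|\le\sqrt n\}$ such that $C_t(z)\preceq\kappa I$ for all $t\ge0$ and all $z$.

The Legendre transform of $\Lambda_0$ is the rate function for averages of independent pseudo-datasets. By Sanov's theorem, its value at $a$ is the least divergence from $P$ of a law with mean $a$. The condition at $t=0$ says exactly that this function is $1/\kappa$-strongly convex. For $t>0$ the same is required after reweighting by a Gaussian kernel. This adds nothing when $|Y|$ is constant, as it is for categorical data. The class is closed under tilting.

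### 3.2 Large tolerances control small ones

Write $D_\sigma(P\|Q)=D(P*\varphi_\sigma\|Q*\varphi_\sigma)$.

**Theorem 1 (Three tolerances)** *Let $P,Q\in\mathcal S_n(\kappa)$ and $\sigma\ge\epsilon$. Then*

$$D_\epsilon(P\|Q)\le c\,D_\sigma(P\|Q)^{\beta}\,D_{\epsilon/2}(P\|Q)^{1-\beta},\qquad \beta=\frac1{1+2e^{2\kappa/\epsilon^2}\log(2\sigma^2/\epsilon^2)},$$

*where $c$ depends only on $\kappa/\epsilon^2$.*

At tolerance $\sigma=\sqrt n$ kernel weights do not degenerate, so $D_\sigma$ can be made small by ordinary sampling. The last divergence is always $O(n)$, and $\beta$ is of order $1/\log n$. These three facts produce the cost $\exp(O(\log^2n))$.

For the second result, put $T=\epsilon^{-2}$ and $Z_t=tY+B_t$, where $B$ is a standard Brownian motion independent of $Y$. Then $Z_t/t$ is the pseudo-dataset observed at tolerance $t^{-1/2}$, and $m_t(Z_t)=E[Y\mid Z_t]$.

**Theorem 2 (Polynomial approximation)** *Let $P\in\mathcal S_n(\kappa)$, $0\le t\le T$, and let $r\ge1$ be an integer. Set $d=\lceil(1+90\kappa Te^{\kappa T})r^3\rceil$. For every unit vector $u$ there is a polynomial $q$ of degree less than $d$ such that*

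$$E\big(u\cdot m_t(Z_t)-q(Z_t)\big)^2\le11\kappa\,4^{-r}.$$

Neither the degree nor the error depends on $n$.

## 4 Weighted approximate Bayesian computation

In this section, $c$ and $C$ denote positive constants depending only on $\kappa$ and $\epsilon$.

### 4.1 The optimal number of simulations

We use a maximum mean discrepancy, as in Park et al. (2016) and Briol et al. (2019), with a very wide kernel:

$$\|P-Q\|_*^2=\iint e^{y\cdot y'/n}\,(P-Q)(dy)\,(P-Q)(dy').$$

Fix a finite $N^{-1/2}$-net of $\mathcal S_n(\kappa)$ in this norm, consisting of members of the class. Such a net exists because laws on a closed ball form a weakly compact set. Let $\hat P$ be the net point closest to the empirical law of $N$ simulations. The *projection weight* is

$$\omega=(\hat P*\varphi_\epsilon)(x)>0.$$

**Theorem 3 (Upper bound)** *For every $P\in\mathcal S_n(\kappa)$,*

$$E\,D_\epsilon(P\|\hat P)\le C\,n\,N^{-c/\log n}.$$

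*Consequently, if every $P_\theta$ lies in $\mathcal S_n(\kappa)$ and $0<\delta<1$, Algorithm 1 with projection weights has $\operatorname{err}\le e_S+\delta$ whenever*

$$N\ge\exp\big(C\log n\,\log(n/\delta)\big).$$

**Theorem 4 (Lower bound)** *Let $\pi$ be uniform on $\{0,1\}$. Consider any sampler, possibly adaptive, that accesses the model only through at most $\exp(c\log^2n)$ simulations. There are $P_0,P_1\in\mathcal S_n(\kappa)$ for which its error is at least $1/2-o(1)$ as $n\to\infty$.*

For two parameter values, $e_S\le(2S)^{-1/2}$. The two theorems therefore match for the total number of simulations as well.

### 4.2 An explicit algorithm

Searching the net is not efficient. The following weight needs only least squares. Let $h=T/L$ and $t_l=lh$. Once for all proposals, draw a Brownian bridge from $z_0=0$ to $z_L=Tx$, and record its values $z_l$ at the times $t_l$.

> **Algorithm 2** Action weight for a proposal $\theta$
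>
> 1. Simulate $Y^{(1)},\dots,Y^{(N)}\sim P_\theta$, and draw independent standard Gaussian vectors $G^{(1)},\dots,G^{(N)}$.
> 2. For $l=0,\dots,L-1$, regress each coordinate of $Y^{(i)}$ on the polynomials of degree less than $d$ in $t_lY^{(i)}+\sqrt{t_l}\,G^{(i)}$. Clip the fitted coordinates to $[-\sqrt n,\sqrt n]$ and call the result $\hat m_l$.
> 3. Return
> $$\omega=\exp\Big(-\frac1{2h}\sum_{l=0}^{L-1}\big|z_{l+1}-z_l-h\,\hat m_l(z_l)\big|^2\Big).$$

The exponent is minus the discretized Freidlin–Wentzell action of a path leading to the data.

**Theorem 5** *Suppose every $P_\theta$ lies in $\mathcal S_n(\kappa)$, and let $0<\delta<1$. One can choose $d$, $L$ and $N$, depending only on $n,\delta,\kappa,\epsilon$, so that Algorithm 1 with action weights has $\operatorname{err}\le e_S+\delta$. Each weight takes at most*

$$\exp\big(C\log n\,\log^3(n/\delta)\big)$$

*simulations, Gaussian draws and arithmetic operations.*

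### 4.3 Poor proposals

The guarantees above concern posterior mass. They cannot be extended to relative accuracy far in the tails.

**Proposition 1** *Let $x=(1,\dots,1)$ and let $n$ be large. No procedure using at most $e^{cn}$ simulations estimates $\log(P*\varphi_\epsilon)(x)$ to within $cn$, with probability at least $2/3$, for every $P\in\mathcal S_n(\kappa)$.*

**Remark 1 (Discrete observations)** By data processing, Theorem 3 also holds when the data are a known function of $Y+\epsilon G$. The weight is then computed from the image of $\hat P*\varphi_\epsilon$. Reporting the position of the largest entry of each noisy indicator vector gives symmetric misclassification. Hence the theorem covers the exact posterior for categorical data observed in this way.

## 5 Examples

### 5.1 Example 1: anonymized tables and hidden Markov chains

Suppose $Y$ consists of independent blocks, each of norm at most $\sqrt g$. Tilting preserves their independence, so $\kappa=g$ is valid. This covers i.i.d. categorical data. It also covers the anonymized tables of Viscardi et al. (2021, Sect. 5.2) when groups of $g$ rows are formed by position. Rows within a group need not be independent.

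Next, let categorical symbols be emitted by a hidden Markov chain whose transition densities, with respect to some measure, lie in $[\eta,1]$. A tilt is again a hidden Markov model. Each of its transition laws dominates $\eta$ times a law that does not depend on the current state, so each step contracts oscillations by $1-\eta$.

Split $u$ into blocks $u_i$, one for each symbol $Y_i$. The conditional mean of $u_i\cdot Y_i$ given the hidden state has oscillation at most $\sqrt2|u_i|$. Two such means have covariance at most $\frac12(1-\eta)^{|i-j|}|u_i||u_j|$, and the conditional variances sum to at most $|u|^2$. Thus $\kappa=1+1/\eta$ is valid, whatever the hidden state space.

### 5.2 Example 2: models without a sequential structure

*Strongly log-concave laws.* Let $P$ have density $e^{-V}$ on a convex subset of the ball, with $V(y)-|y|^2/(2\kappa)$ convex. The Brascamp–Lieb inequality (1976) bounds its covariance by $\kappa I$. The hypothesis is preserved by tilting, so $P\in\mathcal S_n(\kappa)$.

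*Ising models.* Let $P(y)\propto\exp(y\cdot Ay/2+b\cdot y)$ on $\{\pm1\}^n$, with the eigenvalues of $A$ in an interval of length $\lambda<1$. The Poincaré inequality of Eldan et al. (2022) bounds the covariance by $(1-\lambda)^{-1}I$ for every $b$. Thus $\kappa=(1-\lambda)^{-1}$ is valid.

*Matroids.* Let $Y$ be the indicator of a uniformly random basis of a matroid, such as a random spanning tree. Its generating polynomial is log-concave on the positive orthant (Anari et al. 2018). Equivalently, $C_0(z)\preceq\operatorname{diag}m_0(z)$ for all $z$, so $\kappa=1$ is valid.

Finally, multiplying any of these laws by an arbitrary function with values in $[1,b]$, and normalizing, changes $\kappa$ by a factor of at most $b$.

## 6 Conclusions and future research

For simulators with a strongly convex rate function, full-data noisy ABC at a fixed tolerance has quasi-polynomial simulation cost per proposal, and the order $\log^2n$ of the exponent is optimal. Simulations that never approach the data can determine the posterior, even for dependent or continuous observations.

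These are complexity results. The constants in the exponents grow exponentially with $\kappa/\epsilon^2$, and we make no claim about practical performance. It remains open whether running time $\exp(O(\log^2n))$ is attainable, and whether log-concavity without strong convexity suffices.

## A Proofs

We use the following standard facts about $Z_t=tY+B_t$; see El Alaoui and Montanari (2022).

- $Z_t$ has density $p_t=\gamma_te^{\Lambda_t}$, where $\gamma_t$ is the $N(0,tI)$ density.
- Given the path up to time $t$, the law of $Y$ is $P_{t,Z_t}$.
- $Z$ is Markov and solves $dZ_t=m_t(Z_t)\,dt+dW_t$ for a Brownian motion $W$.
- Given its values at two times, $Z$ is a Brownian bridge between them, whatever $P$ is.

Call a function of $(t,z)$ *tame* if it is smooth and it and all its derivatives grow at most polynomially in $z$, locally uniformly in $t$. Since $Y$ is bounded, $\Lambda$ is tame and $p_t$ has Gaussian tails. This justifies the differentiations and integrations by parts below. Tensors carry the Euclidean norm. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p_t)$.

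Let $\mathcal H=\partial_t+\frac12\Delta+m_t\cdot\nabla$, acting componentwise. For tame $F$, Itô's formula gives

$$\frac d{dt}EF(t,Z_t)=E\,\mathcal HF,\qquad \frac d{dt}\|F\|^2=\|\nabla F\|^2+2\langle F,\mathcal HF\rangle.\tag{1}$$

Direct differentiation gives

$$\partial_t\Lambda+\tfrac12\Delta\Lambda+\tfrac12|m|^2=0,\qquad\text{and hence}\qquad \mathcal Hm=0.\tag{2}$$

**Lemma A.1 (Frequency)** *Let $P\in\mathcal S_n(\kappa)$, and let $v$ be a tame scalar or vector function with $|\mathcal Hv|\le a|v|$. Put $I(t)=\|v\|^2$ and $\Phi(t)=\|\nabla v\|^2/I(t)$. Wherever $t>0$ and $I(t)>0$,*

$$|(\log I)'-\Phi|\le2a,\qquad (te^{\kappa t}\Phi)'\ge-a^2te^{\kappa t}.$$

*Proof* Write $g=\mathcal Hv$ and $J=\|\nabla v\|^2$. By (1), $I'=J+2\langle v,g\rangle$, which gives the first claim. Since $\mathcal H\nabla v=\nabla g-C_t\nabla v$, we also have

$$J'=\|\nabla^2v\|^2+2\langle\nabla v,\nabla g\rangle-2\langle\nabla v,C_t\nabla v\rangle.$$

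Let $\mathcal G=\Delta+\nabla\log p_t\cdot\nabla$. Integration by parts gives $\langle\nabla v,\nabla g\rangle=-\langle\mathcal Gv,g\rangle$ and $J=-\langle\mathcal Gv,v\rangle$. The Hessian of $-\log p_t$ is $t^{-1}\mathrm{Id}-C_t$, so the integrated Bochner identity reads

$$\|\mathcal Gv\|^2=\|\nabla^2v\|^2+J/t-\langle\nabla v,C_t\nabla v\rangle.$$

Combining these identities and using the covariance bound,

$$J'=\|g-\mathcal Gv\|^2-\|g\|^2-J/t-\langle\nabla v,C_t\nabla v\rangle\ge\|g-\mathcal Gv\|^2-a^2I-(t^{-1}+\kappa)J.$$

By Cauchy–Schwarz,

$$I\,\|g-\mathcal Gv\|^2\ge(J+\langle v,g\rangle)^2\ge JI'.$$

Hence $\Phi'=(J'I-JI')/I^2\ge-a^2-(t^{-1}+\kappa)\Phi$, which is the second claim. ∎

**Proof of Theorem 1** Assume $P\ne Q$, and take all expectations and operators with respect to $P$. Let $v=m^P-m^Q$. Applying (2) to both laws gives

$$\mathcal Hv=-C^Q_tv,\qquad \mathcal H(\Lambda^P-\Lambda^Q)=\tfrac12|v|^2.$$

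The first identity shows that Lemma A.1 applies with $a=\kappa$. The second, with (1), shows that

$$\mathcal K(t):=D(p_t\|q_t)=\frac12\int_0^tI(t')\,dt'.\tag{3}$$

By rescaling, $\mathcal K(t)=D_{t^{-1/2}}(P\|Q)$. Moreover $I(t)>0$ for all $t>0$. Otherwise $\Lambda^P_t-\Lambda^Q_t$ would be constant, and uniqueness of Laplace transforms would give $P=Q$.

Put

$$s=\sigma^{-2},\quad \ell=\log(2T/s),\quad \alpha=2e^{2\kappa T},\quad \nu(t)=te^{\kappa t}\Phi(t),\quad b=\kappa^2\int_0^{2T}te^{\kappa t}dt.$$

The lemma gives $\nu(t)\le\nu(t')+b$ for $0<t\le t'\le2T$. For $t\le T$ it follows that $\Phi(t)\le(\nu(T)+b)/t$. Integrating,

$$\log\frac{I(T)}{I(s/2)}\le(\nu(T)+b)\,\ell+2\kappa T.$$

For $T\le t\le2T$ we have $\nu(T)-b\le\nu(t)\le\alpha T\Phi(t)$. Integrating again,

$$\nu(T)-b\le\alpha\Big(\log\frac{I(2T)}{I(T)}+2\kappa T\Big).$$

Substitute the second bound into the first. Since $\ell\ge\log2$ and $\beta=1/(1+\alpha\ell)$, we obtain

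$$I(T)\le c_1\,I(s/2)^\beta I(2T)^{1-\beta},\tag{4}$$

where $c_1$ depends only on $\kappa T$.

Finally, $e^{2\kappa t}I(t)$ is nondecreasing because $\Phi\ge0$. So (3) yields

$$\mathcal K(T)\le\tfrac12e^{2\kappa T}\,TI(T),\qquad TI(s/2)\le2e^{\ell+\kappa T}\mathcal K(s),\qquad TI(2T)\le2e^{2\kappa T}\mathcal K(4T).$$

Insert these into (4), and use $e^{\beta\ell}\le e$. ∎

**Proof of Lemma 1** Replace the law of $w$ by $S^{-1}\sum_sp_{\theta^{(s)}}$, conditionally on the proposals. This changes the joint law of all variables by at most $e_S$ in TV.

In the modified experiment, $w$ can be generated by choosing a uniform index $j$ and drawing from $p_{\theta^{(j)}}$. Then $(\theta^{(j)},w)$ has exactly the joint law of the Bayesian model. Condition on the proposals and the fitted densities. By the chain rule, the mean divergence between the law of $j$ given $w$ and the normalized weights is at most

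$$S^{-1}\sum_sD(p_{\theta^{(s)}}\|\hat p_s).$$

By Pinsker's and Jensen's inequalities, replacing $j$ by the algorithm's index costs at most $\delta$ in TV.

Thus, in the original experiment, the law of $(\theta^*,x)$ is within $e_S+\delta$ of the Bayesian joint law. The two have the same $x$-marginal, so their distance equals $\operatorname{err}$. ∎

**Proof of Theorem 3** Take $s=1/n$ and $Q\in\mathcal S_n(\kappa)$. Gaussian integration gives

$$\|P-Q\|_*=\big\|e^{\Lambda_s^P}-e^{\Lambda_s^Q}\big\|_{L^2(\gamma_s)}.$$

Let $\bar y$ be the mean of $Q$. Jensen's inequality gives $\Lambda^Q_s(z)\ge z\cdot\bar y-1/2$, and therefore

$$E_{\gamma_s}(p_s/q_s)^2\le e\,E_PE_{\gamma_s}e^{2z\cdot(Y-\bar y)}\le e^9.$$

Bounding the divergence by the $\chi^2$ divergence and applying Cauchy–Schwarz,

$$D_{\sqrt n}(P\|Q)\le E_{\gamma_s}\big[(e^{\Lambda_s^P}-e^{\Lambda_s^Q})(p_s/q_s-1)\big]\le91\,\|P-Q\|_*.$$

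Also $|m^P-m^Q|^2\le4n$, so (3) gives $D_{\epsilon/2}(P\|Q)\le8Tn$.

Let $P_N$ be the empirical law of the simulations. The kernel is at most $e$, so $E\|P_N-P\|_*^2\le e/N$. By the choice of $\hat P$,

$$E\|\hat P-P\|_*\le2E\|P_N-P\|_*+N^{-1/2}\le5N^{-1/2}.$$

Theorem 1 with $\sigma=\sqrt n$ and Jensen's inequality now give $E\,D_\epsilon(P\|\hat P)\le CnN^{-\beta/2}$, where $\beta\ge c/\log n$. The second claim follows from Lemma 1. ∎

**Proof of Theorem 4** We construct a family of alternatives that the exact posterior distinguishes from $P_0$ but the sampler cannot. The last step is the usual second-moment argument for mixtures.

*Construction.* Let $a=\min(1,\sqrt{\kappa/3})$, and let $P_0$ be the law of $a\xi$ with $\xi$ uniform on $\{\pm1\}^n$. Put $\rho=E\operatorname{sign}(a+\epsilon G_1)\in(0,1)$ and

$$b=\lfloor n^{1/4}\rfloor,\qquad k=\lfloor n/b\rfloor,\qquad j=\Big\lfloor\frac{\log n}{8\log(1/\rho)}\Big\rfloor,\qquad M=\binom bj.$$

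For large $n$ we have $\log M\ge j\log(b/j)\ge3c\log^2n$, for some $c>0$. Given signs $\varsigma_A$ indexed by the $j$-subsets of $\{1,\dots,b\}$, define on $\{\pm1\}^b$

$$h_\varsigma(\xi)=\frac1{4\sqrt{Mb}}\sum_A\varsigma_A\prod_{i\in A}\xi_i.$$

Call $\varsigma$ *good* if $\max|h_\varsigma|\le1/2$. By Hoeffding's inequality and a union bound, uniform signs fail to be good with probability at most $2^{b+1}e^{-2b}\le1/2$.

For good $\varsigma$, let $P_\varsigma$ have density $\prod_B(1+h_\varsigma(\xi_B))$ with respect to $P_0$, where $B$ runs over $k$ disjoint blocks of size $b$. Under any tilt the blocks remain independent. Each has density at most 3 with respect to a product law on $\{\pm a\}^b$. Hence $P_\varsigma\in\mathcal S_n(3a^2)\subseteq\mathcal S_n(\kappa)$.

*The posterior identifies $\theta$.* Take $P_1=P_\varsigma$. The signs of $x$ are uniform under $\theta=0$, and have density $\prod_B(1+\rho^jh_\varsigma)$ under $\theta=1$. We have $Eh_\varsigma^2=1/(16b)$, and $\sqrt{1+y}\le1+y/2-y^2/12$ for $|y|\le1$. By data processing, the Hellinger affinity of the two laws of $x$ is at most

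$$\exp\big(-k\rho^{2j}/(192b)\big).$$

This tends to zero because $\rho^{2j}\ge n^{-1/4}$. A posterior draw therefore equals the true $\theta$ with probability $1-o(1)$.

*The sampler does not.* Let $N\le M^{1/3}$, and let $\varsigma,\varsigma'$ be independent uniform good sign vectors. Put

$$R=\frac1{16bM}\sum_A\varsigma_A\varsigma'_A,\qquad K=k(N+1).$$

The $\chi^2$ divergence of $E_\varsigma P_\varsigma^{\otimes(N+1)}$ from $P_0^{\otimes(N+1)}$ is

$$E(1+R)^K-1\le E[\cosh(KR)-1]\le4\big(e^{K^2/M}-1\big)=o(1).$$

The first inequality uses the symmetry of the good set. The second removes the conditioning on goodness.

Give the sampler $N$ draws from each of $P_0$ and $P_1$. The data $x$ are a noisy version of one more draw. After averaging over $\varsigma$, the sampler's entire input has the same law under the two values of $\theta$, up to $o(1)$ in TV. So for some good $\varsigma$ it returns the true value with probability at most $1/2+o(1)$. Its error is then at least $1/2-o(1)$. ∎

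**Proof of Proposition 1** Let $P$ be the law of $\zeta x/\sqrt n$, where $\zeta$ is $N(0,\kappa)$ conditioned on $[-\sqrt n,\sqrt n]$. Put $\lambda=\kappa/(\kappa+\epsilon^2)$, and let $P'$ be $P$ conditioned on $A=\{\zeta\le\lambda\sqrt n/2\}$. All tilts of these laws are truncated Gaussians of variance at most $\kappa$, so both laws lie in $\mathcal S_n(\kappa)$.

Given $x$, the law of $\zeta$ is $N(\lambda\sqrt n,\lambda\epsilon^2)$ conditioned on $[-\sqrt n,\sqrt n]$. Hence, for some $c'>0$ and all large $n$,

$$\mathrm{TV}(P,P')=P(A^c)\le e^{-c'n},\qquad \frac{(P'*\varphi_\epsilon)(x)}{(P*\varphi_\epsilon)(x)}=\frac{P(A\mid x)}{P(A)}\le e^{-c'n}.$$

With $c=c'/3$, an estimator as in the statement would distinguish two samples whose laws are $o(1)$ apart in TV. ∎

## B Polynomial approximation and the action weight

**Lemma B.1** *Let $P\in\mathcal S_n(\kappa)$, $t>0$ and $d\ge1$. Let $f$ be tame and orthogonal in $L^2(p_t)$ to all polynomials of degree less than $d$. For $0<s\le t$, put $f_s(z)=E[f(Z_t)\mid Z_s=z]$. Then*

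$$Ef_s(Z_s)^2\le(s/t)^{de^{-\kappa t}}\|f\|^2,\qquad \|f\|^2\le\frac{te^{\kappa t}}d\|\nabla f\|^2.$$

*Proof* Assume $f\ne0$. The representation

$$f_s(z)=\int Ef\big(z+(t-s)y+B_{t-s}\big)\,P_{s,z}(dy)$$

shows that $f_s$ is tame. Since $f_s(Z_s)$ is a martingale, $\mathcal Hf_s=0$. Let $I(s)=Ef_s(Z_s)^2$.

We first show that $I(s)=O(s^d)$ as $s\to0$. The function $F=fe^{\Lambda_t}$ belongs to $L^2(\gamma_t)$ and has no Hermite components of degree below $d$. By Bayes' formula,

$$F_s(z):=f_s(z)e^{\Lambda_s(z)}=E[F(B_t)\mid B_s=z].$$

This conditional expectation multiplies the Hermite component of degree $k$ by $(s/t)^{k/2}$. Gaussian hypercontractivity therefore gives

$$\|F_s\|_{L^4(\gamma_s)}\le(3s/t)^{d/2}\|F\|_{L^2(\gamma_t)}\qquad(s\le t/3).$$

Thus $I(s)\le\|F_s\|^2_{L^4(\gamma_s)}\|e^{-\Lambda_s}\|_{L^2(\gamma_s)}=O(s^d)$.

By Lemma A.1 with $a=0$, the function $\nu(s)=se^{\kappa s}I'(s)/I(s)$ is nondecreasing while $I>0$. If $I(s_0)>0$, integration gives $I(s)\ge I(s_0)(s/s_0)^{\nu(s_0)}$ for $s\le s_0$. In particular $I$ stays positive on $(0,t]$. Comparison with $I(s)=O(s^d)$ forces $\nu(s_0)\ge d$ for every $s_0$. Integrating this inequality gives the first claim, and taking $s_0=t$ gives the second. ∎

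The case $d=1$ says that $Z_t$ has Poincaré constant at most $te^{\kappa t}$. Such consequences of covariance bounds are known (Bauerschmidt et al. 2024). The next lemma iterates this inequality, a standard device in higher-order concentration (Adamczak and Wolff 2015).

**Lemma B.2** *For $P\in\mathcal S_n(\kappa)$, a unit vector $u$ and $k\ge1$, and for all $t$ and $z$,*

$$|\nabla^k(u\cdot m_t)(z)|^2\le\kappa\,(e\kappa)^k\,k!^2.$$

*Proof* The class is closed under tilting, so we may take $t=0$ and $z=0$. By Lemma B.1, the vector $V=\kappa Z_{1/\kappa}=Y+\sqrt\kappa\,G$ has Poincaré constant at most $e\kappa$. Define its Appell polynomials by

$$A_k(v)=\nabla_z^k\Big[\frac{e^{z\cdot v}}{Ee^{z\cdot V}}\Big]_{z=0}.$$

For a symmetric $k$-tensor $\Xi$, the variable $\Xi\cdot A_k(V)$ has mean zero. Also $\partial_i(\Xi\cdot A_k)=k\,\Xi_i\cdot A_{k-1}$, where $\Xi_i$ is the $i$th slice of $\Xi$. The Poincaré inequality and induction give

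$$E(\Xi\cdot A_k(V))^2\le(e\kappa)^kk!^2|\Xi|^2.$$

Since $m_0(z)=E[Ye^{z\cdot V}]/Ee^{z\cdot V}$, we have

$$\Xi\cdot\nabla^k(u\cdot m_0)(0)=\operatorname{Cov}\big(u\cdot Y,\ \Xi\cdot A_k(V)\big).$$

Conclude by Cauchy–Schwarz and $\operatorname{Var}(u\cdot Y)\le\kappa$. ∎

**Proof of Theorem 2** The case $t=0$ is trivial. Otherwise put

$$g=u\cdot(m_t-EY),\qquad \tau=\min\{t,(8e\kappa r^2)^{-1}\},\qquad s=t-\tau.$$

We first approximate $g$ by a polynomial whose coefficients depend on $Z_s$, and then remove that dependence.

*Step 1.* Given $Z_s$, choose the polynomial $p$ of degree less than $r$ such that

$$E[\nabla^k(g-p)(Z_t)\mid Z_s]=0\qquad(0\le k<r).$$

These equations are triangular in the coefficients, so they determine $p$ measurably. Conditionally on $Z_s$, the increment $Z_t-Z_s$ is distributed as $Z_\tau$ built from the law $P_{s,Z_s}$. Its Poincaré constant is thus at most $\tau e^{\kappa\tau}\le2\tau$. Iterating this inequality and applying Lemma B.2, for $0\le k\le r$,

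$$(2\tau)^kE|\nabla^k(g-p)(Z_t)|^2\le(2\tau)^r\kappa(e\kappa)^rr!^2\le\kappa4^{-r}.\tag{5}$$

Lemma B.2 and $Eg^2\le\kappa$ also give $(2\tau)^kE|\nabla^kg(Z_t)|^2\le\kappa4^{-k}$. Hence

$$(2\tau)^kE|\nabla^kp(Z_t)|^2\le4\kappa\,4^{-k}.\tag{6}$$

If $s=0$, then $p$ is deterministic and (5) proves the theorem. So assume $s>0$, which means $\tau=(8e\kappa r^2)^{-1}$.

*Step 2.* Let $s'=t-\tau/2$. Given $(Z_s,Z_t)$, the vector $2Z_{s'}-Z_s$ is $N(Z_t,\tau I)$. Define

$$H=\big(e^{-\tau\Delta/2}p\big)(2Z_{s'}-Z_s),$$

where the operator acts on polynomials by a finite series. The variable $H$ depends only on the path up to time $s'$, and $E[H\mid Z_s,Z_t]=p(Z_t)$. Its conditional Hermite expansion and (6) give

$$EH^2=\sum_{k<r}\frac{\tau^k}{k!}E|\nabla^kp(Z_t)|^2\le4\kappa e^{1/8}\le5\kappa.$$

*Step 3.* Let $f$ be the residual of $g$ after projection, in $L^2(p_t)$, onto the polynomials of degree less than $d$. By Step 2 and the Markov property,

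$$\|f\|^2=E[f(Z_t)g(Z_t)]=E[f(Z_t)(g-p)(Z_t)]+E[f_{s'}(Z_{s'})H].$$

Apply Cauchy–Schwarz, (5) and Lemma B.1. Since $s'/t\le e^{-\tau/(2T)}$,

$$\|f\|\le\sqrt\kappa\Big(2^{-r}+\sqrt5\,\exp\Big(-\frac{d\tau e^{-\kappa T}}{4T}\Big)\Big)\le(1+\sqrt5)\sqrt\kappa\,2^{-r},$$

by the choice of $d$. Finally, $(1+\sqrt5)^2<11$. ∎

**Proof of Theorem 5** Take $w=(z_1,\dots,z_L)$. By the bridge property, its density $p_\theta$ is that of $(Z_{t_1},\dots,Z_{t_L})$ built from $P_\theta$. Up to a factor common to all proposals, the action weight is $\hat p(w)$, where $\hat p$ is the density of the Markov chain with transitions $N(z_l+h\hat m_l(z_l),hI)$.

Condition on the fitted functions. All drifts are bounded, so Girsanov's theorem and data processing give

$$D(p_\theta\|\hat p)\le\frac12\sum_l\int_{t_l}^{t_{l+1}}E\big|m_t(Z_t)-\hat m_l(Z_{t_l})\big|^2dt.$$

By (2), $m_t(Z_t)$ is a martingale with differential $C_t\,dW_t$, and $|C_t|^2\le\kappa^2n$. Each integrand is therefore at most

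$$\kappa^2nh+\|m_{t_l}-\hat m_l\|^2_{L^2(p_{t_l})}.$$

We use Theorem 11.3 of Györfi et al. (2002), in the following form. Suppose a response is bounded in absolute value by $b$. Fit it by least squares from $N$ i.i.d. examples, over a linear space of dimension $K$, and clip the fit at $\pm b$. The expected squared $L^2$ distance to the regression function is then at most $c_0b^2K(1+\log N)/N$, plus eight times the best squared approximation error in the space. The constant $c_0$ is universal.

Here $b^2=n$ and $K\le(n+1)^d$. Summing over coordinates and applying Theorem 2,

$$E\,D(p_\theta\|\hat p)\le\frac T2\Big(\frac{\kappa^2nT}L+88\kappa n4^{-r}+c_0n^2(n+1)^d\,\frac{1+\log N}N\Big).$$

This is at most $2\delta^2$ for suitable

$$L=O(n/\delta^2),\qquad r=O(\log(n/\delta)),\qquad d=O(r^3),\qquad \log N=O(d\log n).$$

Lemma 1 gives the error bound. Each regression is a linear algebra problem of size polynomial in $N$ and $(n+1)^d$, which gives the running time. ∎
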